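# Oracle Regret for Time-Varying Gaussian Process Bandits with Unknown Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying Bayesian optimisation when the objective is drawn from an unknown one of $K$ Gaussian process priors. The best guarantee we know for this problem is $\tilde O(\sqrt{KT\gamma_{\max}})$, where $\gamma_{\max}$ is the largest information gain among the candidates, so one complex but wrong candidate can make it vacuous. We give an algorithm with regret $\tilde O(\sqrt{T\gamma_\star}+K\sqrt T)$, where $\gamma_\star$ is the information gain of the true prior. The first term is the known-prior bound, and the second involves no information gain. Means and kernels are arbitrary, and the search space may be chosen by an adversary who sees all past queries. We prove that this pair of terms cannot be improved by more than logarithmic factors, and that the same algorithm is minimax optimal up to such factors. If the adversary also sees the observed values, we show that the known-prior bound is unattainable, and we determine the minimax rate in that case too.

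## 1 INTRODUCTION

Bayesian optimisation (BO) models an unknown objective with a Gaussian process (GP). When the prior is known, GP-UCB has regret $\tilde O(\sqrt{T\gamma_\star})$ over $T$ rounds, where $\gamma_\star$ is the prior's maximum information gain (MIG). This holds for static objectives (Srinivas et al., 2010) and for time-varying ones (Bogunovic et al., 2016).

Often one has only a list of $K$ plausible priors. Ziomek et al. (2025) introduced the time-varying version of this problem and the algorithm PE-GP-UCB. Their main theorem bounds its regret by

$$O\big(KB+\sqrt{KTL}+\beta\sqrt{KT\gamma_{\max}}\big),\tag{1}$$

where $B$ bounds the objective and $\beta,L$ are logarithmic. They name two limitations: the factor $\sqrt K$ on the leading term, and the excess optimism that produces $\gamma_{\max}$ in place of $\gamma_\star$.

We remove both from the leading term. Our algorithm splits each observation into two copies with independent noise. It uses one at once and seals the other for a later test. We also prove lower bounds showing that the remaining price for not knowing the prior is necessary.

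**Related Work on BO with an unknown prior** For static objectives, Sandberg and Haghir Chehreghani (2025) bound the regret of Thompson sampling on average over a known hyperprior. Their bound contains $K\sqrt T$ and a sum of information gains over all candidates. They also report that the proof of an earlier additive bound for linear bandits (Hong et al., 2022) is invalid. Margraf et al. (2026) extend prior elimination to risk-averse BO, still with $\gamma_{\max}$. Wang (2026) analyses maximum likelihood within a static Matérn family.

**Related Work on model selection** Generic methods for combining bandit algorithms multiply the best learner's regret by a power of $K$ (Agarwal et al., 2017; Pacchiano et al., 2020; Afshar et al., 2026). Frequentist limits on adaptation are given by Marinov and Zimmert (2021) and Zhu and Nowak (2022).

**Related Work on the techniques** Joint optimism over points and priors, and the separate treatment of rejection rounds, come from Ziomek et al. (2025). The splitting is data fission (Leiner et al., 2021; Rasines and Young, 2023), and Nie et al. (2018) consider held-out copies in bandits. Likelihood-ratio confidence sets are standard (Emmenegger et al., 2023), and a single-observation form of Lemma 5.1 appears in Wang (2026). Our handicaps resemble the unbalanced indices of Lattimore (2015). A signal in dimension $m$ can be detected at squared norm of order $\sqrt m$ (Baraud, 2002), an effect that Foster et al. (2019) exploit for model selection. Jin (2026) also proves a lower bound with action sets adapted to a Gaussian posterior.

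## 2 PROBLEM STATEMENT

We are given a horizon $T\ge2$ and a set $\mathcal U$ of $K$ GP priors on $\mathcal X\times[T]$. Prior $p$ has a bounded mean $\mu^p$ and a kernel $k^p\le1$. The objective $f$ is drawn from an unknown $p^\star\in\mathcal U$, written $\star$ in indices.

In round $t$ an adversary announces a nonempty set $\mathcal X_t\subseteq\mathcal X$. We query $x_t\in\mathcal X_t$ and observe $y_t=f(x_t,t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,R^2)$ and known $R>0$. The regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\sup_{x\in\mathcal X_t}f(x,t)-f(x_t,t).$$

The adversary is *query-adaptive* if $\mathcal X_t$ is a function of $x_1,\dots,x_{t-1}$. This includes fixed domains and all sequences chosen in advance. It is *value-adaptive* if $\mathcal X_t$ may also depend on $y_1,\dots,y_{t-1}$. The argument for (1) applies to both kinds. The adversary may use independent randomness, on which we condition. With its strategy fixed, $P_p$ denotes the law of the interaction when $f\sim p$.

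The MIG of prior $p$ is

$$\gamma_p=\sup_{x_1,\dots,x_T}\tfrac12\log\det\Big(I+R^{-2}\big[k^p((x_i,i),(x_j,j))\big]_{i,j\le T}\Big).$$

In our algorithm and its analysis, $\gamma_p$ may be replaced throughout by any known upper bound. The letter $C$ denotes constants that depend only on $R$ and may change between occurrences.

**Gaussian Process Model** Our algorithms keep a *record* of at most $2T$ entries $(z_i,Y_i)$. Here $z_i\in\mathcal X\times[T]$, and $Y_i$ is $f(z_i)$ plus its own $\mathcal N(0,s^2)$ noise, with $s^2\in\{R^2,2R^2\}$. The record is *predictable* if the earlier entries determine which observation is appended next.

Start from $\mu^p_{[0]}=\mu^p$ and $k^p_{[0]}=k^p$, and set

$$\mu^p_{[n]}=\mu^p_{[n-1]}+c^p_n\nu^p_n,\qquad k^p_{[n]}(z,z')=k^p_{[n-1]}(z,z')-c^p_n(z)c^p_n(z'),\tag{2}$$

where

$$c^p_n(z)=\frac{k^p_{[n-1]}(z,z_n)}{\sqrt{s^2+k^p_{[n-1]}(z_n,z_n)}},\qquad \nu^p_n=\frac{Y_n-\mu^p_{[n-1]}(z_n)}{\sqrt{s^2+k^p_{[n-1]}(z_n,z_n)}}.$$

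Under $P_p$, given $n$ entries of a predictable record, $f$ is a GP with these moments. The noises not yet recorded remain i.i.d. and independent of $f$. Both facts follow by induction, since each conditioning step involves only $f$ and one new noise. Thus $\nu^p_n$ is standard normal given the past, and the density $\ell^p$ of the record is the usual GP marginal likelihood.

We write $\mu_t^p(x)$ and $\sigma_t^p(x)$ for the posterior mean and standard deviation of $f(x,t)$ at the start of round $t$, and put

$$v_t^p=\sigma_t^p(x_t)^2,\qquad \eta_t^p=\mu_t^p(x_t)-\mu_t^\star(x_t).$$

## 3 PRELIMINARIES

We cover the same two kinds of domain as Ziomek et al. (2025).

**Assumption 3.1.** Either (A) $\mathcal X$ is finite, or (B) $\mathcal X\subset[0,r]^d$ is compact and convex, and there are $a\ge1$ and $b>0$ such that $P_p(\sup_x|\partial f(x,t)/\partial x_j|>u)\le ae^{-u^2/b}$ for all $p,t,j$ and $u>0$.

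Fix $\delta\in(0,1)$ and partition $\mathcal X$ into at most $N$ cells. In case (A) use singletons, with $N=|\mathcal X|$. In case (B) use a grid of $N=\lceil rdTu_0\rceil^d$ equal cubes, where $u_0=\sqrt{b\log(2adT/\delta)}$. Let $D_t$ contain one point of $\mathcal X_t$ from each cell that meets $\mathcal X_t$, chosen by a fixed rule. Set

$$\beta=\sqrt{2\log(8NT/\delta)},\qquad L=\log(12KT/\delta),\qquad B=\beta+1+\sup|\mu^\star|.$$

The following is the standard confidence bound of Srinivas et al. (2010).

**Lemma 3.2.** For a predictable record, with probability at least $1-3\delta/4$, we have $\sup|f|\le B$ and, for all $t$,

$$\sup_{x\in\mathcal X_t}f(x,t)\le\max_{x\in D_t}f(x,t)+\tfrac1T,\qquad |f(x,t)-\mu_t^\star(x)|\le\beta\sigma_t^\star(x)\quad(x\in D_t).$$

Indeed, outside probability $\delta/2$, each $f(\cdot,t)$ varies by at most $1/T$ on every cell. We then apply the two-sided Gaussian tail bound $e^{-\beta^2/2}$ at most $2NT$ times: to the posterior on each $D_t$, and to the prior at one fixed point per cell and time.

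We also use the variance bound of Srinivas et al. (2010, Lemmas 5.3–5.4). For any points $x_1,\dots,x_T$, let $v_t$ be the variance of $f(x_t,t)$ under $p$, given observations at the earlier points with noise variance $R^2$ or $2R^2$. Then

$$\sum_t v_t\le C\gamma_p.\tag{3}$$

Further observations only reduce these variances. Finally, Ville's inequality says that a nonnegative supermartingale starting at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

## 4 GP-UCB WITH SEALED OBSERVATIONS

Algorithm 1 differs from PE-GP-UCB in three ways.

First, it rejects priors by likelihood. A prior can then be rejected for claiming too much uncertainty, which a test based on coverage of confidence intervals cannot detect.

Second, it draws an independent $\zeta_t\sim\mathcal N(0,R^2)$ and forms $y_t\pm\zeta_t$. The noises $\epsilon_t\pm\zeta_t$ are independent with variance $s^2=2R^2$. Sealed copies influence no decision until they are released, so each batch of them acts as a non-adaptive experiment.

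Third, each prior is handicapped by the uncertainty it would retain even under pure exploration. For each $p$ we simulate uncertainty sampling. Let $\tilde x_t^p\in D_t$ maximise the variance of $f(x,t)$ under $p$, given hypothetical observations at $(\tilde x_i^p,i)_{i<t}$ with noise variance $R^2$. Call this maximum $w_t^p$. Computing it requires no queries, and (3) gives $\sum_tw_t^p\le C\gamma_p$. For a parameter $\lambda\ge1$, the handicap is

$$\Delta_t^p=3\beta\Big(\rho_p+\frac{w_t^p}{\rho_p}\Big),\qquad \rho_p=\lambda\sqrt{\gamma_p/T},$$

with $\Delta_t^p=0$ if $\gamma_p=0$.

> **Algorithm 1: Sealed GP-UCB**
>
> Start with an empty record, $\mathcal U_0=\mathcal U$, and $A_p=\emptyset$, $j_p=0$ for every $p$. For $t=1,\dots,T$:
>
> 1. Choose $(x_t,p_t)$ to maximise $\mu_t^p(x)+\beta\sigma_t^p(x)-\Delta_t^p$ over $D_t\times\mathcal U_{t-1}$.
> 2. Query $x_t$. Append $y_t+\zeta_t$ to the record, seal $y_t-\zeta_t$, and add $t$ to the batch $A_{p_t}$.
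> 3. If $\sum_{i\in A_{p_t}}v_i^{p_t}\ge2^{j_{p_t}}$, *release* the batch: append all its sealed copies, empty $A_{p_t}$, and increase $j_{p_t}$ by one.
> 4. Set $\mathcal U_t=\{p\in\mathcal U_{t-1}:\ell^p\ge e^{-2L}\max_{q\in\mathcal U_{t-1}}\ell^q\}$.

**Theorem 4.1.** Let Assumption 3.1 hold and let the adversary be query-adaptive. For every $p^\star\in\mathcal U$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$R_T\le2KB+C\Big(\sqrt{KTL}+\lambda\beta\sqrt{T\gamma_\star}+\beta\Psi\Big),$$

where, with $g_p=\min\{\gamma_p,\sqrt{L\gamma_p}\}$,

$$\Psi=\min\Big\{\frac{K\sqrt{TL}}{\lambda},\ \ \sqrt{T\textstyle\sum_pg_p},\ \ (KL)^{1/4}T^{3/4}\Big\}.$$

The default $\lambda=1$ gives $\tilde O(\sqrt{T\gamma_\star}+K\sqrt T)$ for bounded means. Taking $\lambda=\sqrt K$ gives $\tilde O(\sqrt{KT(1+\gamma_\star)})$ for $K\le T$.

A value-adaptive adversary can leak the sealed copies through $\mathcal X_t$. Against it we use the *unsealed variant*, which appends $y_t$ itself, omits step 3 and sets $\Delta_t^p=0$.

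**Theorem 4.2.** Let Assumption 3.1 hold and let the adversary be value-adaptive. With probability at least $1-\delta$, the unsealed variant satisfies

$$R_T\le2KB+C\Big(\sqrt{KTL}+\beta\sqrt{T\gamma_\star}+\beta\min\Big\{\sqrt{T\textstyle\sum_p\gamma_p},\ (KL)^{1/4}T^{3/4}\Big\}\Big).$$

## 5 PROOF OF THE REGRET BOUND

We prove Theorem 4.1 and then indicate the changes for Theorem 4.2. By induction, all domains, queries and releases are determined by the preceding record, so the record is predictable. We need three lemmas, proved in the Supplementary Material.

The record grows in *blocks*: single entries in step 2 and batches in step 3. Let $\mathbf m_b^p$ and $\mathbf M_b^p$ be the posterior mean vector and covariance matrix of $f$ at the sites of block $b$, just before it is appended.

**Lemma 5.1.** With probability at least $1-Ke^{-L}$, the true prior is never rejected, and for every $t$ and $p\in\mathcal U_t$,

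$$\sum_{b\text{ appended in rounds }1,\dots,t}\Big(\|\mathbf m_b^p-\mathbf m_b^\star\|^2+\|\mathbf M_b^p-\mathbf M_b^\star\|_F^2\Big)\le CL.$$

The next lemma says that the variance removed from a set of points is comparable to the squared movement of their posterior means. Let $J$ be a set of record indices such that the first $i-1$ entries determine whether $i\in J$. Define

$$\mathbf a_n^q=\big(\mu^q_{[n]}(z_i)-\mu^q_{[i-1]}(z_i)\big)_{i\in J,\,i\le n},\qquad Q_n^q=\sum_{i\in J,\,i\le n}\big(k^q_{[i-1]}(z_i,z_i)-k^q_{[n]}(z_i,z_i)\big).$$

**Lemma 5.2.** Let $\kappa=2+4s^2$ and $u>0$. Under $P_q$, each of the following holds for all $n$ simultaneously with probability at least $1-e^{-u}$:

$$Q_n^q\le2\|\mathbf a_n^q\|^2+4\kappa u,\qquad\qquad\|\mathbf a_n^q\|^2\le2Q_n^q+4\kappa u.$$

The third lemma is deterministic.

**Lemma 5.3.** Let $A\subseteq[T]$, and let $\mathbf K_A^p$ be the prior covariance under $p$ of $(f(x_t,t))_{t\in A}$, treating the queries as fixed. If $0\preceq\mathbf M\preceq\mathbf K_A^p$ and $\mathbf M'\succeq0$, then

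$$\operatorname{tr}\mathbf M\le\operatorname{tr}\mathbf M'+\sqrt{3\gamma_p}\,\|\mathbf M-\mathbf M'\|_F+2\sum_{t\in A}w_t^p.$$

**Comparison of variances** Let $S_p=\{t:p_t=p\in\mathcal U_t\}$ be the rounds in which $p$ is selected and survives. Put

$$n_p=|S_p|,\qquad V_p=\sum_{t\in S_p}v_t^p,\qquad V_p^\star=\sum_{t\in S_p}v_t^\star,\qquad W_p=\sum_{t\in S_p}w_t^p.$$

The main step is to show that, with high probability, every $p$ satisfies

$$V_p\le40V_p^\star+10W_p+Cg_p.\tag{4}$$

Fix $p$ and $j\in\{0,\dots,T-1\}$. Let $J$ index the step 2 entries of the rounds placed in batch $j$ of prior $p$. Membership of $J$ is decided before the entry is read, so Lemma 5.2 applies. If this batch is released, let $\mathbf a^q$ and $Q^q$ denote the values just before its release.

Let $F$ be the event that the batch is released, that $Q^p>2\|\mathbf a^p\|^2+12\kappa L$, and that $\ell^p\ge e^{-2L}\ell^\star$ at the end of the release round. Lemma 5.2 gives $P_p(F)\le e^{-3L}$. The event $F$ is determined by the record at the end of that round, which is a stopping time. Changing measure at that time gives

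$$P_\star(F)=E_p[\mathbf 1_F\,\ell^\star/\ell^p]\le e^{2L}e^{-3L}=e^{-L}.$$

Also, $\|\mathbf a^\star\|^2\le2Q^\star+4\kappa L$ outside $P_\star$-probability $e^{-L}$. We exclude these two failures for all $(p,j)$, together with the failures of Lemmas 3.2 and 5.1. The total probability excluded is at most $3\delta/4+3KTe^{-L}=\delta$. The rest of the proof is deterministic.

If no batch is released in a round of $S_p$, then $V_p<1$. Otherwise let $A\subseteq S_p$ be the last such batch, and let $j$ be its index. Batch $l$ has total variance below $2^l+1$, and the rounds of $S_p$ after $A$ have total variance below $2^{j+1}$. Hence

$$V_p\le4\cdot2^j+j\le5\sum_{t\in A}v_t^p.\tag{5}$$

Let $\mathbf m^q,\mathbf M^q$ be the moments of the released block $A$. By definition,

$$\sum_{t\in A}v_t^q=Q^q+\operatorname{tr}\mathbf M^q,\qquad\mathbf a^p-\mathbf a^\star=(\mathbf m^p-\mathbf m^\star)-(\eta_t^p)_{t\in A}.$$

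Prior $p$ survives the release round, so Lemma 5.1 gives $\|\mathbf a^p-\mathbf a^\star\|^2\le CL$. Survival also implies $\ell^p\ge e^{-2L}\ell^\star$. Since $F$ does not occur,

$$Q^p\le2\|\mathbf a^p\|^2+CL\le4\|\mathbf a^\star\|^2+CL\le8Q^\star+CL.$$

Lemmas 5.1 and 5.3 give

$$\operatorname{tr}\mathbf M^p\le\operatorname{tr}\mathbf M^\star+C\sqrt{L\gamma_p}+2W_p.$$

Adding these and using (5), we obtain $V_p\le40V_p^\star+10W_p+C(L+\sqrt{L\gamma_p})$. This also holds when $V_p<1$. It proves (4) for $\gamma_p\ge L$. For $\gamma_p<L$, (4) follows directly from (3).

A second comparison follows from the single-entry blocks in Lemma 5.1 and Cauchy–Schwarz:

$$V_p\le V_p^\star+C\sqrt{n_pL},\qquad\sum_{t\in S_p}\eta_t^p\le C\sqrt{n_pL}.\tag{6}$$

**Regret in one round** Let $p=p_t$. The true prior competes in step 1, so Lemma 3.2 gives

$$\sup_{x\in\mathcal X_t}f(x,t)\le\tfrac1T+\mu_t^p(x_t)+\beta\sqrt{v_t^p}-\Delta_t^p+\Delta_t^\star.$$

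It also gives $f(x_t,t)\ge\mu_t^\star(x_t)-\beta\sqrt{v_t^\star}$. Therefore

$$r_t\le\tfrac1T+\Delta_t^\star+\beta\sqrt{v_t^\star}+\eta_t^p+\beta\sqrt{v_t^p}-\Delta_t^p.\tag{7}$$

**Summing over rounds** At most $K$ rounds lie outside $\bigcup_pS_p$, since each rejects the selected prior. Each costs at most $2B$. By (3) and $\lambda\ge1$,

$$\sum_t\big(\Delta_t^\star+\beta\sqrt{v_t^\star}\big)\le C\lambda\beta\sqrt{T\gamma_\star}.$$

Summing (7), and using (6) and $\sum_pn_p\le T$, yields

$$R_T\le2KB+C\sqrt{KTL}+C\lambda\beta\sqrt{T\gamma_\star}+\beta\sum_{p:\gamma_p>0}X_p,\tag{8}$$

where $X_p=\sqrt{n_pV_p}-3(n_p\rho_p+W_p/\rho_p)$.

**Removing the wrong priors' MIG** We have $\sqrt{10n_pW_p}\le2(n_p\rho_p+W_p/\rho_p)$. Thus (4) gives

$$X_p\le\sqrt{40n_pV_p^\star}+\big(C\sqrt{n_pg_p}-n_p\rho_p\big).$$

The sets $S_p$ are disjoint, so

$$\sum_p\sqrt{n_pV_p^\star}\le\sqrt{T\textstyle\sum_tv_t^\star}\le C\sqrt{T\gamma_\star}.$$

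Maximising the bracket over $n_p$ bounds it by $Cg_p/\rho_p\le C\sqrt{TL}/\lambda$. This gives the first entry of $\Psi$. Dropping $-n_p\rho_p$ and applying Cauchy–Schwarz gives the second. For the third, (6) gives

$$X_p\le\sqrt{n_pV_p}\le\sqrt{n_pV_p^\star}+CL^{1/4}n_p^{3/4},\tag{9}$$

and $\sum_pn_p^{3/4}\le K^{1/4}T^{3/4}$ by Hölder's inequality. This proves Theorem 4.1. ∎

**Changes for a value-adaptive adversary** The unsealed record contains every $y_t$, so it is predictable against this adversary. Lemmas 3.2 and 5.1 therefore give (6)–(9), with $\lambda=1$ and $X_p=\sqrt{n_pV_p}$. In addition, (3) gives $\sum_pX_p\le C\sqrt{T\sum_p\gamma_p}$. This proves Theorem 4.2. ∎

## 6 DISCUSSION

Theorem 4.1 with $\lambda=1$ and Theorem 4.2 each imply a bound of the form (1). The only difference is that our $B$ is evaluated at the horizon, whereas Ziomek et al. evaluate theirs at the last rejection.

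The improvement can be from linear to square-root growth. Suppose the true prior is a static squared exponential GP, so $\gamma_\star$ is polylogarithmic. Suppose the only rival forgets its past at a constant rate, so its MIG is of order $T$. Then (1) is at least linear in $T$, while Theorem 4.1 gives $\tilde O(\sqrt T)$.

There is also a gain when all candidates have the same MIG $\gamma$. The second entry of $\Psi$ replaces $\sqrt{KT\gamma}$ by $\sqrt{T\gamma}+\sqrt{KT}\gamma^{1/4}$, up to logarithms.

When nothing varies with time, queries can be repeated, and the price of the unknown prior falls further.

**Theorem 6.1.** Let Assumption 3.1 hold. Suppose $\mathcal X_t=\mathcal X$ for all $t$, and $f(x,t)$ does not depend on $t$ under any candidate. Then there is an algorithm that, for every $p^\star$, with probability at least $1-\delta$, satisfies

$$R_T\le2KB+C\beta\sqrt{T(\gamma_\star+KL)}.$$

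This is the setting of Sandberg and Haghir Chehreghani (2025). For $p^\star$ drawn from a known hyperprior $\pi$, they obtain expected regret

$$\tilde O\Big(\sqrt{T\textstyle\sum_p\Gamma_p(\pi_pT)}+K\sqrt T\Big),$$

where $\Gamma_p\ge0$ is a concave upper bound on the MIG as a function of the horizon. Averaging Theorem 6.1 over $\pi$ gives $\tilde O(\sqrt{T\sum_p\pi_p\gamma_p}+\sqrt{KT})$, and concavity gives $\pi_p\gamma_p\le\Gamma_p(\pi_pT)$. So our first term is no larger and our second is smaller by $\sqrt K$, up to logarithms, without knowledge of $\pi$.

## 7 LOWER BOUNDS

All lower bounds below take $R=1$. They rest on the following theorem, proved in the Supplementary Material.

**Theorem 7.1.** Let $K,T\ge2$, $m\in\mathbb N$ and $\sigma\in(0,1]$. Consider either

1. a fixed domain of $K$ points, with $h=\sqrt{m/\log T}$; or
2. a domain of at most $4KmT$ points and a suitable value-adaptive adversary, with $h=m$.

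Put $n=\frac1{40}\min\{T,\sigma^{-4},h\sigma^{-2}\}$. There are priors $0,\dots,K-1$, with means bounded by one, $\gamma_0=0$ and $\gamma_p\le Cm\log^2T$, such that every algorithm satisfies

$$E_0R_T\ge\frac{(K-1)n\sigma}{80}\qquad\text{or}\qquad\max_{p\ge1}E_pR_T\ge\frac{T\sigma}{80}.$$

**The trade-off in $\lambda$ is necessary** In case 1, take $T\ge3$ and $\sigma=\lambda\sqrt{m/T}$, where $\lambda\ge1$ and $\lambda^2m^{3/2}\le T$. Then $n=h/(40\sigma^2)$. An algorithm with regret below $\lambda\sqrt{Tm}/80$ under every $p\ge1$ must have

$$E_0R_T\ge\frac{(K-1)\sqrt{T/\log T}}{3200\,\lambda}.$$

This matches the first entry of $\Psi$ up to logarithms. In particular, a known-prior leading term forces an additive term linear in $K$.

**The restriction on the adversary is necessary** In case 2, take $K=2$, $\sigma=T^{-1/5}$ and $m=\lceil T^{2/5}\rceil$. Then $E_0R_T=\Omega(T^{3/5})$ or $E_1R_T=\Omega(T^{4/5})$. Either exceeds $\sqrt{T(1+\gamma_\star)}$ by a factor $\tilde\Omega(T^{1/10})$.

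**Corollary 7.2.** Let $2\le K\le T$ and $C\log^2T\le\gamma\le T$. Consider problems with at most $K$ priors, means bounded by one, $\gamma_{\max}\le\gamma$ and $|\mathcal X|\le4T^3$. Up to logarithmic factors, the minimax expected regret is:

| Search space | Minimax regret |
|---|---|
| Fixed or query-adaptive | $\sqrt{T\gamma}+\min\{\sqrt{KT}\,\gamma^{1/4},\ K^{1/4}T^{3/4}\}$ |
| Value-adaptive | $\sqrt{T\gamma}+\min\{\sqrt{KT\gamma},\ K^{1/4}T^{3/4}\}$ |

## 8 CONCLUSIONS

Against a query-adaptive adversary, not knowing the prior adds $\tilde O(K\sqrt T)$ to the known-prior bound, however complex the wrong candidates are. This price is necessary in general. Our algorithms need the horizon and the exact Gaussian noise level, and we have not evaluated them empirically. The lower bounds concern worst-case families of priors, so particular kernel families may allow better rates.

## References

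- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Afshar, Zhang, Pacchiano (2026). Bayesian online model selection. arXiv:2602.17958.
- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- Baraud (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*.
- Bogunovic, Scarlett, Cevher (2016). Time-varying Gaussian process bandit optimization. *AISTATS*.
- Emmenegger, Mutný, Krause (2023). Likelihood ratio confidence sets for sequential decision making. *NeurIPS*.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- Hong, Kveton, Zaheer, Ghavamzadeh, Boutilier (2022). Thompson sampling with a mixture prior. *AISTATS*.
- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
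- Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Leiner, Duan, Wasserman, Ramdas (2021). Data fission: splitting a single data point. arXiv:2112.11079.
- Margraf, Hanselle, Bengs, Lebedeva, Hüllermeier, Wever (2026). Bayesian optimization of CVaR with unknown hyperparameters. arXiv:2610.18306.
- Marinov, Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Nie, Tian, Taylor, Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Pacchiano, Dann, Gentile, Bartlett (2020). Regret bound balancing and elimination for model selection in bandits and RL. arXiv preprint.
- Rasines, Young (2023). Splitting strategies for post-selection inference. *Biometrika*.
- Sandberg, Haghir Chehreghani (2025). Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226, revised version.
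- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Wang (2026). Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
- Zhu, Nowak (2022). Pareto optimal model selection in linear bandits. *AISTATS*.
- Ziomek, Adachi, Osborne (2025). Time-varying Gaussian process bandits with unknown prior. *AISTATS*; arXiv:2402.01632.

# Supplementary Material

## A Proof of Lemma 5.1

Consider Gaussian densities $\varphi_1,\varphi_2$ with means $\mathbf m_1,\mathbf m_2$ and covariances $0\prec S_1,S_2\preceq\kappa I$. Put $S=(S_1+S_2)/2$ and $H=\frac12S^{-1/2}(S_1-S_2)S^{-1/2}$. Gaussian integration gives

$$\begin{aligned}-\log\int\sqrt{\varphi_1\varphi_2}&=\tfrac18(\mathbf m_1-\mathbf m_2)^\top S^{-1}(\mathbf m_1-\mathbf m_2)-\tfrac14\log\det(I-H^2)\\&\ge\frac{\|\mathbf m_1-\mathbf m_2\|^2}{8\kappa}+\frac{\|S_1-S_2\|_F^2}{16\kappa^2}.\end{aligned}\tag{10}$$

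The sites of block $b$ are determined before it is appended. Its conditional law under $P_p$ is therefore $\mathcal N(\mathbf m_b^p,s^2I+\mathbf M_b^p)$.

For a single entry, $\mathbf M_b^p\le1$. For a batch $A$, the record already has an observation at each of its sites, so

$$\mathbf M_b^p\preceq s^2\mathbf K_A^p(\mathbf K_A^p+s^2I)^{-1}\preceq s^2I.$$

Thus (10) applies to every block, with $\kappa=2+4s^2$.

Let $d_b^p$ be the left side of (10) for the conditional laws under $p$ and $p^\star$. Along block ends, $\sqrt{\ell^p/\ell^\star}\exp(\sum_bd_b^p)$ is a $P_\star$-martingale starting at one. By Ville's inequality, outside probability $Ke^{-L}$ it stays at most $e^L$ for all $p$.

On this event $\ell^p\le e^{2L}\ell^\star$ for all $p$, so $p^\star$ always passes step 4. Any $p\in\mathcal U_t$ then has $\ell^p\ge e^{-2L}\ell^\star$ at the end of round $t$. Hence $\sum_bd_b^p\le2L$, and (10) completes the proof. ∎

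## B Proof of Lemma 5.2

Drop the superscript $q$, pad $\mathbf a_n$ with zeros to a vector in $\mathbb R^{2T}$, and freeze all processes when the record ends. By (2),

$$\mathbf a_n=\mathbf a_{n-1}+\mathbf h_n\nu_n,\qquad\mathbf h_n(i)=\mathbf 1\{i\in J,\ i\le n\}\,c_n(z_i),$$

and $\mathbf h_n$ is predictable. Let $\Sigma_n=\sum_{l\le n}\mathbf h_l\mathbf h_l^\top$. The covariance update in (2) gives $\operatorname{tr}\Sigma_n=Q_n$.

We claim that $\Sigma_n\preceq\kappa I$ on every path. This matrix depends only on $z_1,\dots,z_n$ and $J\cap[n]$. Fix their realised values and consider the non-adaptive experiment with these sites.

In that experiment, $\Sigma_n=\operatorname{Cov}(\mathbf a_n)$. Moreover $\mathbf a_n=E[\mathbf e\mid Y_1,\dots,Y_n]$, where $\mathbf e$ is supported on $J\cap[n]$ and

$$\mathbf e(i)=f(z_i)-\mu_{[i-1]}(z_i)=\big(Y_i-\mu_{[i-1]}(z_i)\big)-\big(Y_i-f(z_i)\big).$$

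The first terms are independent across $i$, with variances at most $1+s^2$. The second terms are independent across $i$, with variance $s^2$. Hence

$$\Sigma_n\preceq\operatorname{Cov}(\mathbf e)\preceq2(1+s^2)I+2s^2I=\kappa I.$$

Return to the adaptive experiment, and let $\varphi_S$ be the density of $\mathcal N(0,S)$. For standard normal $\nu$ and $S\succ\mathbf h\mathbf h^\top$, Gaussian convolution gives $E\varphi_{S-\mathbf h\mathbf h^\top}(\mathbf a+\mathbf h\nu)=\varphi_S(\mathbf a)$. So

$$\frac{\varphi_{2\kappa I-\Sigma_n}(\mathbf a_n)}{\varphi_{2\kappa I}(0)}=\frac{\exp\big(-\frac12\mathbf a_n^\top(2\kappa I-\Sigma_n)^{-1}\mathbf a_n\big)}{\det(I-\Sigma_n/(2\kappa))^{1/2}}$$

is a martingale starting at one. It is at least $\exp\big(\frac{Q_n}{4\kappa}-\frac{\|\mathbf a_n\|^2}{2\kappa}\big)$. Ville's inequality gives the first claim.

For the second we use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Averaging $\exp(\theta^\top\mathbf a_n-\frac12\theta^\top\Sigma_n\theta)$ over $\theta\sim\mathcal N(0,I/\kappa)$ gives the martingale

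$$\frac{\exp\big(\frac12\mathbf a_n^\top(\kappa I+\Sigma_n)^{-1}\mathbf a_n\big)}{\det(I+\Sigma_n/\kappa)^{1/2}}.$$

It starts at one and is at least $\exp\big(\frac{\|\mathbf a_n\|^2}{4\kappa}-\frac{Q_n}{2\kappa}\big)$. Apply Ville's inequality again. ∎

## C Proof of Lemma 5.3

Let $\phi$ be a Hilbert space feature map for $k^p$, and put

$$G_t=R^{-2}\sum_{i\le t}\phi(\tilde x_i^p,i)\otimes\phi(\tilde x_i^p,i).$$

Let $P$ project onto the eigenvectors of $G_T$ with eigenvalue above one. Its rank is at most $\log\det(I+G_T)/\log2\le3\gamma_p$. Write $\phi_t=\phi(x_t,t)$. Since $x_t\in D_t$,

$$w_t^p\ge\langle\phi_t,(I+G_{t-1})^{-1}\phi_t\rangle\ge\langle\phi_t,(I+G_T)^{-1}\phi_t\rangle\ge\tfrac12\|\phi_t-P\phi_t\|^2.$$

Now $\mathbf K_A^p$ is the sum of the Gram matrices of $(P\phi_t)_{t\in A}$ and $(\phi_t-P\phi_t)_{t\in A}$. Let $\Pi$ be the orthogonal projection onto the range of the first. Then $\|\Pi\|_F^2\le3\gamma_p$, and

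$$\operatorname{tr}((I-\Pi)\mathbf M)\le\operatorname{tr}((I-\Pi)\mathbf K_A^p)\le2\sum_{t\in A}w_t^p.$$

Also $\operatorname{tr}(\Pi\mathbf M)\le\operatorname{tr}\mathbf M'+\|\Pi\|_F\|\mathbf M-\mathbf M'\|_F$. Adding the two bounds proves the lemma. ∎

## D Proof of Theorem 6.1

Run the unsealed variant in episodes. At the first round $t_0$ of an episode, select $(x,p)$ by step 1 and put $\sigma=\sigma_{t_0}^p(x)$. Keep this pair for $n=\lceil R^2/\sigma^2\rceil$ rounds, with $n=\infty$ if $\sigma=0$. End the episode early if $p$ is rejected or the horizon is reached.

After each round $t<T$ of the episode, also reject $p$ if $\mu_{t+1}^p(x)<\mu_{t_0}^p(x)-2\beta\sigma$. If no prior remains, play arbitrarily. On the event of Lemma 3.2 the extra rule never rejects $p^\star$. So the conclusions of Lemmas 3.2 and 5.1 hold together outside probability $3\delta/4+Ke^{-L}$.

In each round of the episode,

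$$r_t\le\tfrac1T+\mu_{t_0}^p(x)+\beta\sigma-f(x)\le\tfrac1T+3\beta\sigma+\eta_t^p+\beta\sqrt{v_t^\star}.$$

An episode of length $n'\le n$ has $n'\sigma\le\sqrt{n'(R^2+1)}$. If there are $M$ episodes, summing as in Section 5 gives

$$R_T\le2KB+C\big(\sqrt{KTL}+\beta\sqrt{T\gamma_\star}+\beta\sqrt{TM}\big).$$

It remains to show $M\le C(\gamma_\star+KL)$. At most $K+1$ episodes reject their own prior or are cut short by the horizon. Call the others complete.

A complete episode with $\sigma_{t_0}^\star(x)^2\ge\sigma^2/2$ increases the realised information gain under $p^\star$ by

$$\tfrac12\log\big(1+n\sigma_{t_0}^\star(x)^2/R^2\big)\ge\tfrac12\log\tfrac32.$$

There are at most $5\gamma_\star$ of these.

Call an episode *inflated* if $\sigma_{t_0}^\star(x)^2<\sigma^2/2$. Since $R^2/n\le\sigma^2$, the predictive variances of the mean of $n$ observations under $p$ and $p^\star$ then have ratio at least $4/3$. The affinity $\int\sqrt{\varphi_1\varphi_2}$ of these two laws is thus at most $e^{-c}$, for an absolute $c>0$. By data processing, the same holds for the laws of all $n$ observations.

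Let $M_p$ count the complete inflated episodes of $p$ so far. Along episode ends, consider

$$Z=\mathbf 1\{p\text{ not yet rejected}\}\sqrt{\ell^p/\ell^\star}\,e^{cM_p}.$$

An inflated episode of $p$ that fits within the horizon either collects all $n$ observations or sends $Z$ to zero. By the affinity bound, it does not increase $Z$ in conditional $P_\star$-expectation. Neither does any other episode, by optional stopping for the supermartingale $\sqrt{\ell^p/\ell^\star}$.

So $Z\le e^L$ throughout, for all $p$, outside probability $Ke^{-L}$. At the end of the last episode counted by $M_p$, survival gives $\sqrt{\ell^p/\ell^\star}\ge e^{-L}$. Hence $M_p\le2L/c$. The total failure probability is at most $3\delta/4+2Ke^{-L}\le\delta$. ∎

## E Proof of Theorem 7.1

**Common structure** The domain has a safe point of value zero and $K-1$ groups of other points. Each round offers the safe point and one point from each group. Under prior $0$, every point in every group has value $-\sigma/10$. Prior $p\ge1$ changes only group $p$, adding a centred Gaussian perturbation of variance $\sigma^2$.

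Let $N_p$ count queries to group $p$, so $E_0R_T=\frac\sigma{10}\sum_pE_0N_p$. Suppose the first alternative of the theorem fails. Then some $p$ has $E_0N_p<n/8$, and so $P_0(N_p>n)\le1/8$. Fix this $p$.

Stop the interaction when a query would make the count for group $p$ exceed $n$, before its value is observed. The stopped run determines whether $N_p>n$. For an observed query to group $p$ in round $t$, let $b_t$ be the posterior mean of its perturbation under $p$.

We have $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(b,1+v))\le v^2/4+b^2/2$. By the chain rule, the stopped laws satisfy

$$\mathrm{KL}(P_0\|P_p)\le\tfrac14n\sigma^4+\tfrac12E_0\sum_tb_t^2.$$

In both constructions we will verify

$$E_0\sum_tb_t^2\le\tfrac1{20}.\tag{11}$$

The divergence is then at most $1/160+1/40=1/32$. By Pinsker's inequality the total variation is at most $1/8$, so

$$P_p(N_p\le n)\ge\tfrac34.\tag{12}$$

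Call a round *good* if the perturbation at the offered point of group $p$ is at least $\sigma/5$. Under $P_p$, skipping that point in a good round costs at least $\sigma/10$.

**Case 1** Choose unit vectors $\phi_1,\dots,\phi_T$ in dimension $\lceil4m\log T\rceil$ with $|\langle\phi_i,\phi_j\rangle|\le m^{-1/2}$ for $i\ne j$. Normalised random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Each group is a single point. Its perturbation at time $t$ is $\sigma\langle\phi_t,\theta\rangle$, with $\theta\sim\mathcal N(0,I)$. Thus $\gamma_p\le\frac12\lceil4m\log T\rceil\log(1+T)$.

Let $A_t$ be the rounds before $t$ in which group $p$ was observed in the stopped run. Put

$$Z=\max_{u,t\in[T]}\Big|\sum_{i\in A_t\setminus\{u\}}\langle\phi_u,\phi_i\rangle\epsilon_i\Big|.$$

Each sum $X$ has predictable coefficients whose squares total at most $n/m$. It is therefore sub-Gaussian with that variance proxy, and $E_0e^{mX^2/(4n)}\le\sqrt2$. Jensen's inequality gives

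$$E_0Z^2\le\frac{4n}m\log(\sqrt2\,T^2)\le\frac{10n\log T}m.$$

Write the Gram matrix of $(\phi_i)_{i\in A_t}$ as $I+O$, where $O$ has zero diagonal. Set $H=(I+\sigma^2(I+O))^{-1}$, $\mathbf c=(\langle\phi_t,\phi_i\rangle)_{i\in A_t}$ and $\boldsymbol\epsilon=(\epsilon_i)_{i\in A_t}$. Under $P_0$ we have $b_t=\sigma^2\mathbf c^\top H\boldsymbol\epsilon$. Since $(1+\sigma^2)H=I-\sigma^2HO$ and $\|H\|\le1$,

$$|b_t|\le\sigma^2\big(|\mathbf c^\top\boldsymbol\epsilon|+\sigma^2\|\mathbf c\|\,\|O\boldsymbol\epsilon\|\big)\le\sigma^2Z\Big(1+\frac{\sigma^2n}{\sqrt m}\Big)\le2\sigma^2Z.$$

Hence $E_0\sum_tb_t^2\le40(n\sigma^2/h)^2\le1/40$, which proves (11).

Under $P_p$, each round is good with probability at least $0.42$. By (12), it is good and $N_p\le n$ with probability at least $0.17$. Therefore

$$E_pR_T\ge\frac\sigma{10}(0.17\,T-n)\ge\frac{T\sigma}{80}.$$

**Case 2** Let $\phi_1,\dots,\phi_{4T}$ be equally spaced on the unit circle. Each group consists of points $(j,l)\in[m]\times[4T]$, with perturbations $\sigma\langle\phi_l,\theta_j\rangle$ for independent $\theta_j\sim\mathcal N(0,I_2)$. Thus $\gamma_p\le m\log(1+T)$.

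For each group $p$, the adversary cycles through $j\in[m]$, advancing after each query to that group. It computes the posterior mean $\hat\theta_j$ under prior $p$ and offers an index $l$ with

$$0\le\langle\phi_l,\hat\theta_j\rangle\le\frac\pi{2T}\|\hat\theta_j\|.$$

Under $P_0$ we have $\|\hat\theta_j\|\le\sigma\|\sum_i\phi_{l_i}\epsilon_i\|$, where the sum runs over earlier observations of index $j$ in group $p$. By orthogonality of martingale increments, $E_0\sum_j\|\hat\theta_j\|^2\le\sigma^2n$ at each time in the stopped run. So

$$E_0\sum_tb_t^2\le T\Big(\frac\pi{2T}\Big)^2\sigma^4n\le\frac1{20},$$

which proves (11).

Suppose group $p$ has had at most $n$ queries. Then the current index $j$ has had at most $n/m\le1/(40\sigma^2)$, so its posterior covariance is at least $\frac{40}{41}I$. The offered perturbation has nonnegative posterior mean. Hence the round is good with $P_p$-probability at least $0.4$, conditionally on the history and the learner's choice.

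By (12), the expected number of such rounds in which group $p$ is skipped is at least $\frac34(T-n)$. Therefore $E_pR_T\ge0.03\,\sigma(T-n)\ge T\sigma/80$. ∎

## F Proof of Corollary 7.2

For the upper bounds, apply Theorem 4.1 with $\lambda=1$ and Theorem 4.2, both with $\delta=T^{-2}$. The term $KB$ is $\tilde O(\sqrt{KT})$. By Cauchy–Schwarz, the failure event contributes at most $2(E\sup f^2)^{1/2}=\tilde O(1)$ to the expectation.

For the lower bounds, apply Theorem 7.1 with $m=\lfloor\gamma/(C\log^2T)\rfloor$ and

$$\sigma=\min\Big\{\Big(\frac{K-1}T\Big)^{1/4},\ \Big(\frac{(K-1)h}T\Big)^{1/2}\Big\}.$$

Then $(K-1)n\ge T/40$, so some prior has expected regret at least $T\sigma/3200$. This gives the second term in each row, up to logarithms.

For the first term, take a single prior on two points. One has value zero, and the other has independent $\mathcal N(0,\gamma/T)$ values over time. The MIG is at most $\gamma/2$. Every algorithm has expected reward zero, and hence expected regret $\sqrt{T\gamma/(2\pi)}$. ∎
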